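# Optimal Sampling Orders for Linear Two-timescale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When linear two-timescale stochastic approximation (SA) is run on a finite data set, the order of the samples is a design choice. With slow step size $\beta_k$ and fast step size $\gamma_k$, independent sampling gives the slow iterate a mean squared error of order $\beta_k$. We determine the best rate that any order can guarantee. For polynomial step sizes it is $(\beta_k^2/\gamma_k)\log(1+\gamma_k^3/\beta_k^2)$, logarithm included. The upper bound is attained by an order that never looks at the data and works in every dimension. The lower bound holds for every random or deterministic order, already for TDC learning with one feature. Reshuffling has rate $\gamma_k^2$, so it is optimal exactly when $\gamma_k^3=O(\beta_k^2)$. For $\beta_k\asymp 1/k$ and $\gamma_k\asymp k^{-1/2}$, independent sampling and reshuffling both give $1/k$, while the optimal order gives $k^{-3/2}\log k$.

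**Keywords:** stochastic approximation, two timescales, gradient TD learning, sampling order, discrepancy

## 1. Introduction

Gradient temporal difference methods such as GTD2 and TDC (Sutton et al., 2009) evaluate a policy by updating two vectors at different speeds. They are linear cases of the two-timescale scheme of Borkar (1997):

$$\theta_{k+1}=\theta_k+\beta_k\{\widetilde b_1(X_{k+1})-\widetilde A_{11}(X_{k+1})\theta_k-\widetilde A_{12}(X_{k+1})w_k\},\tag{1}$$

$$w_{k+1}=w_k+\gamma_k\{\widetilde b_2(X_{k+1})-\widetilde A_{21}(X_{k+1})\theta_k-\widetilde A_{22}(X_{k+1})w_k\}.\tag{2}$$

Here $\beta_k/\gamma_k\to0$, and the slow iterate $\theta_k$ is the estimate of interest.

Building on Konda and Tsitsiklis (2004), Kaledin et al. (2020) proved that $\mathbb E\|\theta_k-\theta^\star\|^2=O(\beta_k)$ for independent samples, and also for Markovian samples when $\gamma_k^2=O(\beta_k)$. For martingale noise they expanded the error into a leading term of order $\beta_k$, a transient, and a remainder $O(\beta_k\gamma_k+\beta_k^2/\gamma_k)$. Their lower bound for Markovian noise comes from taking the chain to be i.i.d. It therefore says that *some* sample sequence has error $\Omega(\beta_k)$.

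This paper asks which lower bound holds for *every* sample sequence, and which sequence attains it. The question arises whenever $X_k$ indexes a stored data set, such as a batch of transitions. With one timescale, cycling through the data improves the rate from $\beta_k$ to $\beta_k^2$ (Gürbüzbalaban et al., 2019). The usual rate of $\theta_k$ does not involve $\gamma_k$, so one might expect $\beta_k^2$ here too. The answer is instead

$$R_k:=\frac{\beta_k^2}{\gamma_k}\log\Big(1+\frac{\gamma_k^3}{\beta_k^2}\Big).\tag{3}$$

**Contributions.**

- *An optimal order.* We construct a sampling order with $\mathbb E\|\theta_k-\theta^\star\|^2=O(R_k)$ on every instance with a given stability margin (Theorem 1). It uses neither the data nor the iterates. The recursion is unchanged and needs no projection.
- *A lower bound for all orders.* No order improves on $R_k$ (Theorem 6). A rule that knows the instance and watches the iterates can gain at most the logarithm.
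- *The limits of standard orders.* Every order that presents one permutation of the data after another has worst-case rate exactly $\gamma_k^2$. No stationary Markov chain with bounded Poisson solutions beats $\min\{\beta_k,\gamma_k^2\}$ (Theorem 7). Both lose a power of $k$ when $\gamma_k^3/\beta_k^2\to\infty$.

Section 2 states the upper bound. Section 3 constructs the order and outlines its analysis. Section 4 gives the lower bounds, and Section 5 compares the rates. Complete proofs are in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random vector. We write $f_k\asymp g_k$ if the ratio stays between two positive constants for large $k$. Constants $C,c>0$ never depend on time and may change from line to line. In matrix products, later factors are on the left.

## 2. Linear Two-timescale SA on a Finite Data Set

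The data are indexed by $\mathsf X=\mathbb Z/n\mathbb Z$, with $n\ge2$ fixed. An *instance* consists of functions $\widetilde b_i,\widetilde A_{ij}$ on $\mathsf X$, in any dimensions, and a deterministic starting point. Let $b_i,A_{ij}$ be their uniform averages over $\mathsf X$. Rational weights can be represented by repeating data points.

An *order* is any random sequence $(X_k)_{k\ge1}$ in $\mathsf X$. The *cyclic* order is $X_k=k\bmod n$. Fix $a>0$.

**A1.** All eigenvalues of $A_{22}$ and of $\Delta:=A_{11}-A_{12}A_{22}^{-1}A_{21}$ have real part at least $a$.

Under A1 the equations $A_{i1}\theta+A_{i2}w=b_i$, $i=1,2$, have a unique solution $(\theta^\star,w^\star)$.

**A2.** $\beta_k=c^\beta(k+k_0^\beta)^{-\tau}$ and $\gamma_k=c^\gamma(k+k_0^\gamma)^{-\sigma}$, where the four constants are positive and $0<\sigma<\tau\le1$. If $\tau=1$, then $ac^\beta>1$.

The last condition keeps the initial error from dominating.

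**Theorem 1.** *Assume A2. There is an order, depending only on $n$, $a$ and the step sizes, such that every instance satisfying A1 has*

$$\mathbb E\|\theta_k-\theta^\star\|^2\le CR_k\qquad\text{for all }k\ge0.$$

*The constant $C$ depends on the instance and on these parameters. For fixed parameters, the first $k$ terms of the order can be sampled with a number of arithmetic operations polynomial in $k$.*

**Convergence Rate.** Under A2,

$$R_k\asymp\begin{cases}\gamma_k^2,&\sigma\ge2\tau/3,\\ (\beta_k^2/\gamma_k)\log k,&\sigma<2\tau/3.\end{cases}$$

Thus $R_k$ is always smaller than $\beta_k$ by a power of $k$. The order that attains it takes three forms.

- For $\sigma\ge2\tau/3$, it is cyclic.
- For $\tau/2\le\sigma<2\tau/3$, it interleaves long i.i.d. blocks with antithetic copies of them.
- For $\sigma<\tau/2$, the blocks are also selected by vector balancing. This is the range excluded by the step size condition B4 of Kaledin et al. (2020).

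**Comparison to Related Works.** Haque et al. (2023) identify the leading term, of order $\beta_k$, under Markovian noise. The closest work to ours is Hu et al. (2024). For $\sigma>1/2$, they rank sampling schemes by the covariance in a two-timescale central limit theorem, and they note that shuffling has zero sampling covariance. That criterion cannot separate schemes whose covariance vanishes, and our results concern exactly those schemes.

A Markovian bias of the order of the fast step size is known for constant steps (Kwon et al., 2024); Lamouri et al. (2026) study the bias of nonlinear schemes. Lauand and Meyn (2024) analyze two-timescale dynamics with deterministic sinusoidal inputs, in continuous time and with a constant fast gain. They list rates for vanishing gains as open in their model. Li and Huang (2024) analyze without-replacement sampling for bilevel problems with proportional step sizes.

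For one timescale, optimized permutations are studied by Rajput et al. (2022) and, through vector balancing, by Lu et al. (2022). Variance reduction gives linear convergence on a finite data set (Du et al., 2017), but it changes the recursion. We know of no earlier result that optimizes the rate of (1)–(2) over all orders.

## 3. Convergence Analysis

We first identify what an order has to control. Put $\chi_x(y)=\mathbf 1\{y=x\}-1/n$. Every function $f$ on $\mathsf X$ with average zero satisfies

$$f=\sum_xf(x)\chi_x.\tag{4}$$

Its partial sums along the order are therefore bounded by a multiple of the *discrepancy*

$$d_k:=\max_x\Big|\sum_{j=1}^k\chi_x(X_j)\Big|.$$

Let $P=A_{12}A_{22}^{-1}$. The following functions have average zero:

$$e_i=\widetilde b_i-\widetilde A_{i1}\theta^\star-\widetilde A_{i2}w^\star\quad(i=1,2),\qquad G=\widetilde A_{12}-P\widetilde A_{22}.$$

Let $v_k$ be the error of the fast recursion when $\theta$ is frozen at $\theta^\star$:

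$$v_{k+1}=v_k+\gamma_k\{e_2(X_{k+1})-\widetilde A_{22}(X_{k+1})v_k\},\qquad v_0=0.\tag{5}$$

**Observation 1.** *Set $\tilde\theta_k=\theta_k-\theta^\star$ and $\tilde w_k=w_k-w^\star-v_k$. With all functions evaluated at $X_{k+1}$,*

$$\begin{aligned}\tilde\theta_{k+1}&=\tilde\theta_k-\beta_k(\widetilde A_{11}\tilde\theta_k+\widetilde A_{12}\tilde w_k)+\beta_kF_k,\\ \tilde w_{k+1}&=\tilde w_k-\gamma_k(\widetilde A_{21}\tilde\theta_k+\widetilde A_{22}\tilde w_k),\end{aligned}\tag{6}$$

*where*

$$F_k:=e_1-\widetilde A_{12}v_k=(e_1-Pe_2)-Gv_k+P\,\frac{v_{k+1}-v_k}{\gamma_k}.\tag{7}$$

The slow iterate has a memory of about $N_k:=\lfloor k^\tau\rfloor\asymp1/\beta_k$ steps. For a sequence of random vectors $(f_j)$, define

$$[f_j]_k:=\max_{1\le l\le N_k}\Big\|\sum_{j=k}^{k+l-1}f_j\Big\|_2 .$$

A *rate* is a sequence $\delta_k=(k+1)^{-\upsilon}\log^{\upsilon'}(k+2)$ with $0<\upsilon<\tau$ and $\upsilon'\ge0$. An order is *tame* if $d_k\le Ck^{\sigma'}$ almost surely for all $k$, with deterministic $C$ and $0\le\sigma'<\sigma$.

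**Proposition 2.** *Assume A1 and A2. Let the order be tame and let $\delta_k$ be a rate. If*

$$\|d_k\|_2=O(\delta_k/\beta_k)\qquad\text{and}\qquad[G(X_{j+1})v_j]_k=O(\delta_k/\beta_k),\tag{8}$$

*then $\|\tilde\theta_k\|_2=O(\delta_k)$. In particular, if $d_k$ is bounded by a constant, then $\|\tilde\theta_k\|_2=O(\gamma_k)$.*

Applied to the cyclic order, this proves Theorem 1 for $\sigma\ge2\tau/3$. For the rest of this section, assume $\sigma<2\tau/3$.

The two conditions in (8) compete. Small discrepancy requires later samples to compensate for earlier ones. This correlates $X_{j+1}$ with $v_j$ and biases the second sum. Our order postpones the compensation until the fast iterate has forgotten the samples concerned.

### 3.1 Construction of the Order

The first $n$ samples are cyclic. For $K=n,2n,4n,\dots$, *epoch* $K$ consists of the steps $K\le j<2K$, where step $j$ uses $X_{j+1}$. Epochs are generated independently. Put

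$$m=\Big\lceil\frac{2\log K}{a\gamma_{2K}}\Big\rceil\asymp K^\sigma\log K,\qquad T=\Big\lfloor\frac K{2nm}\Big\rfloor-1,\qquad M=\lceil K^{\tau-2\sigma}\rceil.\tag{9}$$

If $T<1$, the epoch is cyclic. Otherwise we first build a draft $X'$ of it.

**Layout.** The draft starts with a cyclic *pad* of length $K-2nmT$, which is a multiple of $n$ in $[2nm,4nm)$. Then come $T$ *groups*. Group $t$ is built from two strings $Z_t,Y_t\in\mathsf X^m$ and consists of the $2n$ *blocks*

$$Z_t,\ Y_t,\ Z_t+1,\ Y_t+1,\ \dots,\ Z_t+(n-1),\ Y_t+(n-1).\tag{10}$$

Addition is coordinatewise modulo $n$. A group contains each data point exactly $2m$ times. The shifted copies are antithetic variates (Hammersley and Morton, 1956), kept apart by the other string.

**Features.** Add a letter $*$ with $\chi_*\equiv1$. For a word $\omega=(\omega_1,\dots,\omega_\ell)$ over $\mathsf X\cup\{*\}$ and a step $j$ after the pad, let

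$$\Pi_j^\omega=\sum_{j>i_1>\dots>i_\ell\ge j-m}\ \prod_{s=1}^\ell\gamma_{i_s}\chi_{\omega_s}(X'_{i_s+1}).$$

The *degree* of a word is its number of letters other than $*$. Let $\Omega$ be the set of nonempty words of length at most $L=\lceil\log^2K\rceil$ and degree at most $r=\lceil8/\sigma\rceil$. Define

$$\phi_j=\big(\chi_x(X'_{j+1})\,\Pi_j^\omega\big)_{x\in\mathsf X,\ \omega\in\Omega}\in\mathbb R^D,\qquad D\le nL(1+nL)^r.\tag{11}$$

The dimension $D$ is polylogarithmic in $K$. Matching iterated sums in this way is in the spirit of cubature on Wiener space (Lyons and Victoir, 2004).

The vector $\phi_j$ depends only on the block containing $X'_{j+1}$ and on the $m$ samples before that block. Hence the sum of $\phi_j$ over the last $2n-1$ blocks of group $t$ is a function $g_t(Z_t,Y_t)$. Its sum over the first block of group $t+1$ is a function $h_t(Y_t,Z_{t+1})$. Set $h_0=h_T=0$.

**Selection.** Draw pools $\mathcal Z_t,\mathcal Y_t$, $1\le t\le T$, each a list of $M$ uniform strings in $\mathsf X^m$, all independent. Write $\operatorname{av}$ for an average over a pool. Lemma 14 picks one uniformly distributed position in each pool while keeping the partial sums of prescribed vectors close to their averages. Apply it twice:

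1. Pick $Z_t\in\mathcal Z_t$ using the vectors
$$p_t(z)=\big(\operatorname{av}_{y\in\mathcal Y_t}g_t(z,y),\ \operatorname{av}_{y\in\mathcal Y_{t-1}}h_{t-1}(y,z)\big)\in\mathbb R^{2D}.$$
2. Given these choices, pick $Y_t\in\mathcal Y_t$ using
$$p'_t(y)=g_t(Z_t,y)+h_t(y,Z_{t+1})\in\mathbb R^D.$$

If $\sigma\ge\tau/2$, then $M=1$. The strings are then simply i.i.d., and no features need to be computed.

**Safeguard.** Let $\mathcal E$ be the event that every prefix of every $Z_t$ and $Y_t$ has discrepancy at most $m^{2/3}$. On $\mathcal E$ the epoch uses the draft. Otherwise it is cyclic.

### 3.2 Proof Outline of Theorem 1

All statements below assume A1 and A2 and concern sufficiently large epochs.

**Step 1: Bounding the discrepancy.** Although the selection couples all groups, two consecutive blocks remain independent.

**Proposition 3.** *Each block of the draft is uniform on $\mathsf X^m$ and independent of the $m$ draft samples before it. Moreover, $\mathbb P(\mathcal E^c)\le2K\exp(-2m^{1/3})$. For $K\le k\le2K$ and $2\le q<\infty$,*

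$$d_k\le Cm^{2/3},\qquad\|d_k\|_q\le C_q\sqrt m .$$

*In particular, the order is tame.*

**Step 2: Reducing to finitely many features.** The features do not depend on the instance, yet they describe every instance accurately.

**Proposition 4.** *For each instance and epoch there is a linear map $\Psi$ such that, for $2\le q<\infty$ and every step $j$ after the pad,*

$$\|G(X_{j+1})v_j-\Psi\phi_j\|_q\le C_q/K.$$

*The sum of $\Psi\phi_j$ over any interval of steps within one block has mean zero and $L^q$ norm at most $C_q\log K$.*

**Step 3: Bounding the bilinear sum.** The selection keeps the block sums from accumulating.

**Proposition 5.** $[G(X_{j+1})v_j]_k=O(\sqrt{k^\sigma\log k})$.

Propositions 3 and 5 verify (8) with $\delta_k\asymp\beta_k\sqrt{\log k/\gamma_k}\asymp\sqrt{R_k}$. Proposition 2 then gives the error bound in Theorem 1. The operation count is at the end of Appendix B.

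## 4. Tightness of the Error Bound

The hard instances are runs of TDC with one feature and discount factor $1/2$. Fix $\lambda\in[a,2a]$ and $s\in\{0,1\}$, and let $\psi(x)$ be $\cos(2\pi x/n)$ or $\sin(2\pi x/n)$. Transition $x$ has feature $\sqrt\lambda$, next-state feature $s\sqrt\lambda\,\psi(x)$ and reward $\psi(x)/\sqrt\lambda$. TDC is then (1)–(2) with

$$\widetilde b_1=\widetilde b_2=\psi,\quad\widetilde A_{11}=\widetilde A_{21}=\lambda(1-s\psi/2),\quad\widetilde A_{12}=s\lambda\psi/2,\quad\widetilde A_{22}=\lambda.\tag{12}$$

Here $A_{22}=\Delta=\lambda$, so A1 holds, and $\theta^\star=w^\star=0$. We start from $\theta_0=w_0=0$. Let $\mathcal H_\lambda$ be the family of four instances with parameter $\lambda$.

**Theorem 6.** *Assume A2. There is $c>0$, depending only on $a$ and the step sizes, such that the following hold for every order.*

*(i) Some instance in $\bigcup_{\lambda\in[a,2a]}\mathcal H_\lambda$ has*
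$$\limsup_{k\to\infty}\ \mathbb E|\theta_k-\theta^\star|^2/R_k\ge c.$$

*(ii) For each $\lambda\in[a,2a]$, some instance in $\mathcal H_\lambda$ has*
$$\limsup_{k\to\infty}\ \mathbb E|\theta_k-\theta^\star|^2/\min\{\gamma_k^2,\beta_k^2/\gamma_k\}\ge c.$$

The direct sum of the members of $\mathcal H_a$ is a single instance on which the bound in (ii) holds for every order. That bound therefore also applies to rules that inspect the data and the iterates.

**Theorem 7.** *Assume A2.*

*(i) Suppose $d_k$ is bounded by a constant, as it is for any concatenation of permutations of $\mathsf X$. Then $\mathbb E\|\theta_k-\theta^\star\|^2=O(\gamma_k^2)$ under A1, and some instance in $\mathcal H_a$ has $\limsup_k\mathbb E|\theta_k-\theta^\star|^2/\gamma_k^2>0$.*

*(ii) Suppose $X_k$ is a function of a stationary Markov chain whose Poisson equation has a bounded solution for each $\chi_x(X_k)$. Then some instance in $\mathcal H_a$ has $\limsup_k\mathbb E|\theta_k-\theta^\star|^2/\min\{\beta_k,\gamma_k^2\}>0$.*

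Both theorems are proved in Appendix C. The idea is as follows. If the slow error is much smaller than $\gamma_k$, each sample must be almost uncorrelated with $v_k$ on average. An energy identity then forces $v_k$ to fluctuate as much as it does under independent sampling. These fluctuations require partial sums of size $\gamma_k^{-1/2}$, which move $\theta_k$ by $\beta_k\gamma_k^{-1/2}$.

The logarithm appears because one order must serve many values of $\lambda$ at once. The corresponding fast iterates have approximately a Cauchy matrix as their Gram matrix. A projection argument, of the kind used for the Müntz–Szász theorem, shows that each value of $\lambda$ adds a multiple of $1/\gamma_k$ to the second moment of the partial sums. The approximation is accurate enough to use about $\log k$ values.

## 5. Example, Conclusions

For $\beta_k\asymp1/k$, the worst-case mean squared errors are as follows. The i.i.d. column is the known rate (Kaledin et al., 2020).

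| $\gamma_k$ | i.i.d. | any reshuffling | optimal order |
|---|---|---|---|
| $k^{-1/3}$ | $k^{-1}$ | $k^{-2/3}$ | $k^{-5/3}\log k$ |
| $k^{-1/2}$ | $k^{-1}$ | $k^{-1}$ | $k^{-3/2}\log k$ |
| $k^{-2/3}$ | $k^{-1}$ | $k^{-4/3}$ | $k^{-4/3}$ |
| $k^{-3/4}$ | $k^{-1}$ | $k^{-3/2}$ | $k^{-3/2}$ |

The optimal exponent is $\max\{2\sigma,2-\sigma\}$. It is smallest at the common choice $\sigma=2/3$. For $\sigma<1/2$, reshuffling is worse than independent sampling.

**Conclusions.** The terms $\beta_k$ and $\beta_k\gamma_k$ in the error of linear two-timescale SA can be removed by reordering the data. What remains is $R_k$, and it depends on both step sizes. Our results concern the last iterate along an infinite run with $n$ fixed. They do not cover averaging, a prescribed stopping time, or the best dependence on $n$. Whether an order tailored to a single instance can always remove the logarithm remains open.

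## Appendix A. Proof of Observation 1

For $i=1,2$,

$$\widetilde b_i-\widetilde A_{i1}\theta_k-\widetilde A_{i2}w_k=(e_i-\widetilde A_{i2}v_k)-\widetilde A_{i1}\tilde\theta_k-\widetilde A_{i2}\tilde w_k .$$

Insert this in (1) and (2), and subtract (5) from (2), to get (6). By (5), $P(v_{k+1}-v_k)/\gamma_k=Pe_2-P\widetilde A_{22}v_k$, which gives (7). ∎

## Appendix B. Detailed Proofs for Section 3

Constants in this appendix may depend on the instance and on $n$. We use repeatedly that step sizes and rates change by a bounded factor on $[k,2k]$.

### B.1 Proof of Proposition 2

**Lemma 8.** *For a tame order, almost surely and for all $i\le l$,*

$$\Big\|\prod_{j=i}^{l-1}\big(\mathrm I-\gamma_j\widetilde A_{22}(X_{j+1})\big)\Big\|\le C\exp\Big(-\frac a2\sum_{j=i}^{l-1}\gamma_j\Big).\tag{13}$$

*For $2\le q\le\infty$, we have $\|v_k\|_q\le C\gamma_k\max_{j\le k}\|d_j\|_q$. In particular, $v_k$ is bounded by a constant.*

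*Proof.* Let $H_j=\sum_{i\le j}(\widetilde A_{22}(X_i)-A_{22})$. By (4) and tameness, $\gamma_j\|H_j\|\to0$ uniformly. Corollary 13 gives (13) once $i$ exceeds a deterministic time. The finitely many earlier factors only change $C$.

Let $S_j=\sum_{i\le j}e_2(X_i)$, so that $\|S_j\|\le Cd_j$. The sequence $y_j=v_j-\gamma_jS_j$ starts at zero and satisfies

$$y_{j+1}=\big(\mathrm I-\gamma_j\widetilde A_{22}(X_{j+1})\big)y_j-\gamma_j^2\widetilde A_{22}(X_{j+1})S_j+(\gamma_j-\gamma_{j+1})S_{j+1}.$$

Since $\gamma_j-\gamma_{j+1}\le C\gamma_j^2$, the bound on $v_k$ follows from (13), Minkowski's inequality and Lemma 11(ii). ∎

**Absorbing the forcing.** By (8) and Lemma 8, $\|v_k\|_2=O(\gamma_k\delta_k/\beta_k)$. Apply (4) to the first term of (7), hypothesis (8) to the second, and Lemma 11(i) to the third. This gives $[F_j]_k=O(\delta_k/\beta_k)$.

Partition the positive integers into consecutive windows of the form $[k,k+N_k)$. Let $\bar F_j$ be the average of $F$ over the window containing $j$. Put $B_j=\sum_{1\le i<j}(F_i-\bar F_i)$, which vanishes at the start of each window. Then

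$$\|\bar F_j\|_2=O(\delta_j),\qquad\|B_j\|_2=O(\delta_j/\beta_j).$$

Set $z_j=(\tilde\theta_j-\beta_jB_j,\ \tilde w_j)$ and $\Lambda_j=\operatorname{diag}(\beta_j\mathrm I,\gamma_j\mathrm I)$. Write $\widetilde A$ and $A$ for the full block matrices. By (6),

$$z_{j+1}=z_j-\Lambda_j\widetilde A(X_{j+1})z_j+\Lambda_jf_j,$$

where

$$f_j=\begin{pmatrix}\bar F_j+(1-\beta_{j+1}/\beta_j)B_{j+1}-\beta_j\widetilde A_{11}(X_{j+1})B_j\\-\beta_j\widetilde A_{21}(X_{j+1})B_j\end{pmatrix}.$$

Since $1-\beta_{j+1}/\beta_j=O(1/j)=O(\beta_j)$, we have $\|f_j\|_2=O(\delta_j)$.

**Stability.** Apply Lemma 12 with $H_j=\sum_{i\le j}(\widetilde A(X_i)-A)$. By tameness, $\eta_j\to0$ uniformly. Write $\bar z_j=(\bar\theta_j,\bar w_j)$ and $u_j=(u_j^1,u_j^2)$, and put $\hat w_j=\bar w_j+A_{22}^{-1}A_{21}\bar\theta_j$. For large $j$,

$$\begin{aligned}\bar\theta_{j+1}&=(\mathrm I-\beta_j\Delta)\bar\theta_j-\beta_jA_{12}\hat w_j+\beta_ju_j^1,\\ \hat w_{j+1}&=(\mathrm I-\gamma_jA_{22})\hat w_j+\gamma_ju_j^2+A_{22}^{-1}A_{21}(\bar\theta_{j+1}-\bar\theta_j).\end{aligned}$$

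Choose $0<a_3<a_2<a_1<a$, with $a_3c^\beta>1$ if $\tau=1$. For large $j$,

$$\delta_{j+1}\ge(1-1/j)\delta_j\ge(1-a_3\beta_j)\delta_j.$$

Measure $\bar\theta_j$ and $\hat w_j$ in the norms of Lemma 11(iii) for $\Delta$ and $A_{22}$, with constant $a_1$. Choose $C_0>0$ with $\|A_{12}\|/C_0<a_1-a_2$ in these norms, and set

$$U_j=\max\{\|\bar\theta_j\|_2,\ C_0\|\hat w_j\|_2\}.$$

Lemma 12 gives $\|z_j\|_2\le CU_j$ and $\|u_j\|_2\le o(1)U_j+C\delta_j$. As $\beta_j=o(\gamma_j)$, the two recursions imply, for large $j$,

$$U_{j+1}\le\max_{t\in\{\beta_j,\gamma_j\}}\{(1-a_2t)U_j+Ct\delta_j\}.$$

Suppose $U_j\le C_1\delta_j$ with $C_1\ge C/(a_2-a_3)$. Then

$$U_{j+1}\le C_1(1-a_3\beta_j)\delta_j\le C_1\delta_{j+1}.$$

Taking $C_1$ large enough to start the induction gives $\|z_j\|_2=O(\delta_j)$. Hence $\|\tilde\theta_j\|_2=O(\delta_j)$.

If $d_k$ is bounded, Lemma 8 gives $\|v_j\|\le C\gamma_j$. Then (8) holds with $\delta_k\asymp\gamma_k$, by the triangle inequality. ∎

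### B.2 Proof of Proposition 3

Given the pools, the position selected in $\mathcal Z_t$ is uniform. Given the pools and all these positions, the position selected in $\mathcal Y_t$ is uniform. Hence one $Z$-position and one $Y$-position are jointly uniform and independent of the pools. It follows that $(Z_t,Y_t)$ and $(Y_t,Z_{t+1})$ are pairs of independent uniform strings. Shifts preserve this property, and the pad is deterministic. This proves the first claim.

By Hoeffding's inequality, the sum of a given $\chi_x$ over a given prefix exceeds $m^{2/3}$ in absolute value with probability at most $2\exp(-2m^{1/3})$. There are $2nmT\le K$ such sums, which gives the bound on $\mathbb P(\mathcal E^c)$.

Completed epochs, pads and groups contribute zero to each sum of $\chi_x$. Along a pad or a cyclic epoch, $d_k\le1$. Otherwise, on $\mathcal E$, $d_k$ is at most the sum of the discrepancies of at most $2n$ block prefixes. Shifts preserve discrepancy, so each of these is at most $m^{2/3}$ on $\mathcal E$. Each also has $L^q$ norm at most $C_q\sqrt m$, by Hoeffding's inequality. Finally, $m^{2/3}=O(K^{3\sigma/4})$, so the order is tame. ∎

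### B.3 Proof of Proposition 4

Fix a step $j$ after the pad, so that $j-m\ge K$. Let $A^\circ=\widetilde A_{22}-A_{22}$. For $\zeta\in\mathbb C$, let $y(\zeta)$ be the value at time $j$ of the recursion

$$y_{i+1}=y_i+\gamma_i\big\{\zeta e_2(X'_{i+1})-\big(A_{22}+\zeta A^\circ(X'_{i+1})\big)y_i\big\},\qquad y_{j-m}=0.$$

Expanding the products and using (4) gives a finite sum

$$y(\zeta)=\sum_\omega\zeta^{\deg\omega}c_\omega\Pi_j^\omega,\qquad c_\omega=(-1)^{\ell-1}A^\circ(\omega_1)\cdots A^\circ(\omega_{\ell-1})e_2(\omega_\ell),$$

with the conventions $A^\circ(*)=A_{22}$ and $e_2(*)=0$. The coefficients $c_\omega$ do not depend on $j$. Put

$$v_j^\circ=\sum_{\omega\in\Omega}c_\omega\Pi_j^\omega.$$

By (4) and (11), $G(X'_{j+1})v_j^\circ=\Psi\phi_j$ for a linear map $\Psi$ that does not depend on $j$. We compare $v_j^\circ$ with $v_j$.

*Long words.* We have $|\Pi_j^\omega|\le(m\gamma_K)^\ell/\ell!$ and $m\gamma_K\le C\log K$. At $\zeta=1$, the terms of length $\ell$ therefore have total norm at most $(C\log K)^\ell/\ell!$. Hence $\|v_j^\circ\|\le K^C$ always. Since $\sum_{\ell>L}x^\ell/\ell!\le\exp(\mathrm ex-L)$, the terms of length above $L$ have total norm at most $1/K$ for large $K$.

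*Words of high degree.* Work on $\mathcal E$, where $X'=X$. Let $|\zeta|=\rho:=K^{\sigma/8}$. Corollary 13 applies with $H_i=\zeta\sum_{l\le i}A^\circ(X_l)$, because

$$\eta_i\le C\gamma_K\rho^2m^{2/3}\le CK^{-\sigma/12}\log K\to0.$$

With Lemma 11(ii), it gives $\|y(\zeta)\|\le C\rho$. By Cauchy's estimate, the coefficient of $\zeta^s$ has norm at most $C\rho^{1-s}$. The part of $y(1)$ of degree above $r$ thus has norm at most $C\rho^{-r}\le C/K$.

*The distant past.* On $\mathcal E$, Lemma 8 and (9) give

$$\|v_j-y(1)\|\le C\exp(-am\gamma_{2K}/2)\,\|v_{j-m}\|\le C/K.$$

Together these show $\|v_j-v_j^\circ\|\le C/K$ on $\mathcal E$. Off $\mathcal E$, both vectors are bounded by $K^C$, and $\mathbb P(\mathcal E^c)$ decays faster than every power of $K$. Hence

$$\|v_j-v_j^\circ\|_q+\|G(X_{j+1})v_j-\Psi\phi_j\|_q\le C_q/K.$$

By Lemma 8 and Proposition 3, it follows that $\|v_j^\circ\|_q\le C_q\gamma_K\sqrt m$.

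The vector $v_j^\circ$ depends only on $X'_{j-m+1},\dots,X'_j$. Fix a block, and consider the filtration that starts with the preceding $m$ draft samples and reveals the block one sample at a time. By Proposition 3, the vectors $G(X'_{j+1})v_j^\circ$ in this block are martingale differences. Their sum over any interval has mean zero. By the Burkholder and Minkowski inequalities, its $L^q$ norm is at most

$$C_q\sqrt m\cdot\gamma_K\sqrt m\le C_q\log K.\qquad∎$$

### B.4 Proof of Proposition 5

A window $[k,k+N_k)$ meets at most two epochs. It suffices to bound by $C\sqrt m$ the $L^2$ norm of $\sum_jG(X_{j+1})v_j$ over an interval of at most $2K^\tau$ steps in epoch $K$.

*The pad.* Here the partial sums of $G$ are bounded, $\|v_j\|\le C$, and $\|v_{j+1}-v_j\|\le C\gamma_K$. Summation by parts bounds this contribution by $C(1+m\gamma_K)\le C\log K$.

*Reduction to block sums.* After the pad, replace each term by $\Psi\phi_j$. By Proposition 4 the total error is $O(1)$. Discard $O(n)$ blocks or parts of blocks at the two ends, at a cost of $C\log K$. What remains is

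$$\sum_{t\in\mathcal T}\Psi\{g_t(Z_t,Y_t)+h_t(Y_t,Z_{t+1})\},\tag{14}$$

where $\mathcal T$ is an interval with $|\mathcal T|\le K^\tau/m$.

By Propositions 3 and 4, if $z,y$ are independent uniform strings, then $\Psi g_t(z,y)$ and $\Psi h_t(y,z)$ have mean zero and $L^q$ norm at most $C_q\log K$. This applies to any two members of different pools. It also applies when $z$ is a selected string $Z_t$, because its position is independent of the pools.

*Selection error.* Apply Lemma 14 to the second selection, with the map $\Psi$. This replaces each $Y_t$ in (14) by an average over $\mathcal Y_t$. Next apply it to the first selection, with $\Psi$ acting on each of the two components in turn. This replaces each $Z_t$ by an average over $\mathcal Z_t$.

Each resulting error is at most $8D$ times a maximum of $TM\le K^2$ random variables, each with $L^q$ norm at most $C_q\log K$. With $q=8/\sigma$, its $L^2$ norm is at most

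$$CDK^{2/q}\log K=CDK^{\sigma/4}\log K=o(\sqrt m).$$

*Pool error.* It remains to bound $\sum_{t\in\mathcal T}\operatorname{av}_{z,y}\Psi g_t(z,y)$ and the analogous sum for $h_t$. In each sum the terms are centered, and they are independent because they use disjoint pools.

Split the $M^2$ pairs in a term into $M$ perfect matchings. The average over one matching is an average of $M$ independent centered vectors. So each term has $L^2$ norm at most $CM^{-1/2}\log K$. By (9), each sum has $L^2$ norm at most

$$C\log K\sqrt{\frac{K^\tau}{mM}}\le\frac{CK^\sigma\log K}{\sqrt m}\le C\sqrt m.\qquad∎$$

**Completing the Proof of Theorem 1.** The error bound was deduced in Section 3.2; finitely many early epochs only affect its constant. For the operation count, note that $\Omega$ is closed under taking nonempty suffixes. All the $\Pi_j^\omega$ can therefore be computed in one pass over the window, using $O(mD)$ operations. Evaluating all $g_t,h_t$ on the pools costs $O(KmM^2D)$. Each selection solves at most $TM$ linear systems of size $O(D)$. All these costs are polynomial in $K$. ∎

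## Appendix C. Detailed Proofs for Section 4

Fix an arbitrary order. Put $\xi_j=\exp(2\pi\mathrm iX_{j+1}/n)$, so that $|\xi_j|=1$. For $\lambda\in[a,2a]$, define

$$v^\lambda_{j+1}=v^\lambda_j+\gamma_j(\xi_j-\lambda v^\lambda_j),\qquad v_0^\lambda=0.\tag{15}$$

These sequences are uniformly bounded. For the instances (12), the process (5) is the real or imaginary part of $v^\lambda$, and

$$F_j=\psi(X_{j+1})(1-s\lambda v_j/2).\tag{16}$$

Let $k'=k-\lfloor N_k/4\rfloor$. For large $k$, we have $k-k'\le N_{k'}$. The weights $\gamma_j\prod_{i=j+1}^{k-1}(1-\lambda\gamma_i)$ increase in $j\in[k',k)$, since $\gamma_{j-1}/\gamma_j=1+O(1/j)$ and $\sigma<1$. Unrolling (15) from $k'$ and using Lemma 11(i) gives

$$\|v_k^\lambda\|_2\le C\exp(-ck^{\tau-\sigma})+2\gamma_{k-1}[\xi_j]_{k'}.\tag{17}$$

Fix a rate $\delta_k$, a number $\epsilon\in(0,1]$ and a time $k_1$ with $2a\gamma_{k_1}\le1$. Let $\mathcal S$ be the set of $\lambda\in[a,2a]$ for which all four instances in $\mathcal H_\lambda$ satisfy

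$$\|\theta_k\|_2\le\epsilon\delta_k\qquad\text{for all }k\ge k_1.$$

The set $\mathcal S$ is closed, because $\mathbb E\theta_k^2$ is a polynomial in $\lambda$.

In this appendix, constants depend only on $a$, the step sizes and the rate, unless stated otherwise. How large $k$ must be may also depend on $\epsilon$ and $k_1$, but not on $\lambda$.

**Lemma 9.** *For $\lambda\in\mathcal S$ and large $k$,*

$$[\xi_j]_k+[\operatorname{Re}(\bar\xi_jv_j^\lambda)]_k+\gamma_k^{-1}\|v_k^\lambda\|_2\le C\epsilon\delta_k/\beta_k.$$

*Proof.* In each of the four instances, (6) gives

$$\tilde w_{j+1}=(1-\lambda\gamma_j)\tilde w_j-\gamma_j\widetilde A_{21}(X_{j+1})\theta_j .$$

The contribution of $\tilde w_{k_1}$ decays faster than every power of $k$, uniformly in $\lambda$. Lemma 11(ii) therefore gives $\|\tilde w_k\|_2\le C\epsilon\delta_k$ for large $k$. Again by (6),

$$F_j=(\theta_{j+1}-\theta_j)/\beta_j+\widetilde A_{11}(X_{j+1})\theta_j+\widetilde A_{12}(X_{j+1})\tilde w_j .$$

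Lemma 11(i) and $N_k\asymp1/\beta_k$ give $[F_j]_k\le C\epsilon\delta_k/\beta_k$.

By (16), the two instances with $s=0$ bound $[\xi_j]_k$. Taking the difference between $s=0$ and $s=1$, and adding the cosine and sine cases, bounds $[\operatorname{Re}(\bar\xi_jv_j^\lambda)]_k$. The last term follows from (17). ∎

Now fix $k$ and the window $W=[k,k+N_k)$. For $j\ge k$, set $v_j^0=\sum_{i=k}^{j-1}\gamma_i\xi_i$. This sequence obeys the recursion in (15) with $\lambda=0$. Define the positive semidefinite real bilinear form

$$\langle f,g\rangle=\Big(\sum_{j\in W}\gamma_j\Big)^{-1}\sum_{j\in W}\mathbb E\operatorname{Re}(f_j\bar g_j).$$

The normalizing sum is of order $\gamma_k/\beta_k$.

**Lemma 10.** *Let $\lambda,\mu\in\{0\}\cup[a,2a]$. Suppose $\|v_j^\lambda\|_2,\|v_j^\mu\|_2\le V\le1$ for $k\le j\le k+N_k$. Then*

$$(\lambda+\mu)\langle v^\lambda,v^\mu\rangle=1+\langle\xi,v^\lambda\rangle+\langle\xi,v^\mu\rangle+O\big(V+V^2\beta_k/\gamma_k^2\big).$$

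*Proof.* By (15),

$$\frac{v^\lambda_{j+1}\overline{v^\mu_{j+1}}-v^\lambda_j\overline{v^\mu_j}}{\gamma_j}=-(\lambda+\mu)v_j^\lambda\overline{v_j^\mu}+\xi_j\overline{v_j^\mu}+v_j^\lambda\bar\xi_j+\gamma_j(\xi_j-\lambda v_j^\lambda)\overline{(\xi_j-\mu v_j^\mu)}.$$

Take real parts and expectations, and sum over $W$. The left side sums to $O(V^2/\gamma_k)$, by Lemma 11(i). Since $|\xi_j|=1$, the last term has expectation $\gamma_j(1+O(V))$. Divide by $\sum_{j\in W}\gamma_j$. ∎

For $\lambda\in\mathcal S$, Lemma 9 gives $|\langle\xi,v^\lambda\rangle|\le C\epsilon\delta_k/\gamma_k$. Also $\langle v^\lambda,v^\lambda\rangle\le CV^2/\gamma_k$. Lemma 10 with $\mu=\lambda$ therefore yields, for large $k$,

$$1\le C\big(V^2/\gamma_k+V+\epsilon\delta_k/\gamma_k\big).\tag{18}$$

### C.1 Proof of Theorem 6

**Part (ii).** Take $\delta_k\asymp\min\{\gamma_k,\beta_k/\sqrt{\gamma_k}\}$. If $\lambda\in\mathcal S$, Lemma 9 allows $V=C\epsilon\sqrt{\gamma_k}$, and (18) becomes $1\le C\epsilon$. So for a fixed small $\epsilon$, the set $\mathcal S$ is empty for every $k_1$. This proves (ii).

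**Part (i).** For $\sigma\ge2\tau/3$, the claim follows from (ii). Assume $\sigma<2\tau/3$, and take $\delta_k\asymp\beta_k\sqrt{\log k/\gamma_k}$. Suppose that every instance in $\bigcup_\lambda\mathcal H_\lambda$ has $\limsup_k\|\theta_k\|_2/\delta_k<\epsilon$. As $k_1$ grows, the sets $\mathcal S$ then increase to $[a,2a]$. Fix $k_1$ such that $\mathcal S$ has Lebesgue measure at least $a/2$.

*The Gram matrix.* We may use $V=C\epsilon\sqrt{\gamma_k\log k}$ for every $\lambda\in\mathcal S$, by Lemma 9. The same bound holds for $v^0$, by Lemma 11(i) and the bound on $[\xi_j]_k$. Since $3\sigma<2\tau$, there is $\nu>0$, depending only on $\sigma$ and $\tau$, with

$$V+V^2\beta_k/\gamma_k^2+\delta_k/\gamma_k=O(k^{-\nu}).$$

Thus $\langle\xi,v^\lambda\rangle=O(k^{-\nu})$ for $\lambda\in\mathcal S$. Lemma 10 with $\lambda=\mu=0$ gives $\langle\xi,v^0\rangle=-\tfrac12+O(k^{-\nu})$. Applying Lemma 10 again, we get, uniformly in $\lambda,\mu\in\mathcal S$,

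$$\langle v^\lambda,v^\mu\rangle=\frac1{\lambda+\mu}+O(k^{-\nu}),\qquad\langle v^\lambda,v^0\rangle=\frac1{2\lambda}+O(k^{-\nu}).\tag{19}$$

*Choice of parameters.* Let $J=\lfloor(\nu/8)\log k\rfloor$. Choose $\lambda_1<\dots<\lambda_J$ in $\mathcal S$ greedily from the left, with gaps at least $a/(2J)$. This is possible, since otherwise fewer than $J$ intervals of length $a/(2J)$ would cover $\mathcal S$.

*Projection.* Let $\alpha_1,\dots,\alpha_J$ be given by Lemma 15, and put $f=\sum_i\alpha_iv^{\lambda_i}$. Since $\log(16\mathrm e)<4$,

$$\Big(1+\sum_i|\alpha_i|\Big)^2k^{-\nu}\to0.$$

By (19) and Lemma 15,

$$\begin{aligned}0\le\langle2v^0-f,2v^0-f\rangle&=4\langle v^0,v^0\rangle-2\sum_i\frac{\alpha_i}{\lambda_i}+\sum_{i,l}\frac{\alpha_i\alpha_l}{\lambda_i+\lambda_l}+o(1)\\&=4\langle v^0,v^0\rangle-2\sum_i\frac1{\lambda_i}+o(1).\end{aligned}$$

Since $\lambda_i\le2a$, this gives

$$J/a-o(1)\le4\langle v^0,v^0\rangle\le CV^2/\gamma_k\le C\epsilon^2\log k.$$

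Divide by $\log k$ and let $k\to\infty$. We obtain $\epsilon^2\ge\nu/(8aC)$. Any smaller $\epsilon$ gives a contradiction, which proves (i). ∎

### C.2 Proof of Theorem 7

**Part (i).** The upper bound is in Proposition 2. For the lower bound, (4) gives $[\xi_j]_k=O(1)$. By (17) we may take $V=O(\gamma_k)$ for $v^a$, with a constant that depends on the order.

Take $\delta_k\asymp\gamma_k$. If $a\in\mathcal S$, letting $k\to\infty$ in (18) gives $1\le C\epsilon$. So for small $\epsilon$, we have $a\notin\mathcal S$ for every $k_1$, as required.

**Part (ii).** Let $U_j$ be the chain and $\mathrm P$ its kernel. By (4), there is a bounded function $\hat g$ with $\xi_j=\hat g(U_{j+1})-\mathrm P\hat g(U_{j+1})$. Up to a bounded telescoping term, a sum of consecutive $\xi_j$ equals the sum of the martingale differences $\hat g(U_{j+1})-\mathrm P\hat g(U_j)$. By stationarity these have a common second moment $\varsigma^2$.

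If $\varsigma=0$, then $[\xi_j]_k=O(1)$, and the lower bound argument of part (i) applies.

If $\varsigma>0$, then $[\xi_j]_k\ge\varsigma\sqrt{N_k}-O(1)$. Take $\delta_k\asymp\sqrt{\beta_k}$. If $a\in\mathcal S$, Lemma 9 forces $\varsigma\le C\epsilon$. Hence some instance in $\mathcal H_a$ has $\limsup_k\mathbb E\theta_k^2/\beta_k>0$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 11.**

*(i) If $t_j\ge0$ is monotone and $S_j$ lies in a normed space, then*

$$\Big\|\sum_{j=k}^{l-1}t_j(S_{j+1}-S_j)\Big\|\le2\max_{k\le j<l}t_j\ \max_{k\le j\le l}\|S_j\|.$$

*(ii) Under A2, if $x_j$ is $1$, $\gamma_j$ or a rate, then*

$$\sum_{j<k}\gamma_jx_j\exp\Big(-\frac a2\sum_{i=j+1}^{k-1}\gamma_i\Big)\le Cx_k.$$

*(iii) If all eigenvalues of $A$ have real part at least $a$, and $0<a_1<a$, there is an inner product norm in which $\|\mathrm I-tA\|\le1-a_1t$ for all small $t\ge0$.*

*Proof.* Part (i) is summation by parts.

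For (ii) with $x_j=1$, use $\gamma_j\le C(1-\exp(-a\gamma_j/2))$ and telescope. In the other cases, $x_j\le Cx_k$ for $k/2\le j<k$, while the terms with $j<k/2$ sum to $O(k\exp(-ck^{1-\sigma}))$.

For (iii), take $a'\in(a_1,a)$. The Lyapunov equation for $A-a'\mathrm I$ gives $Q\succ0$ with $A^\top Q+QA\succeq2a'Q$. In the norm defined by $Q$, on real or complex vectors, $\|\mathrm I-tA\|^2\le1-2a't+Ct^2$. ∎

The next change of variables is a standard averaging device; compare the perturbed-state arguments in Kushner and Yin (2003).

**Lemma 12.** *Assume A2, and let $\Lambda_j$ be $\gamma_j\mathrm I$ or $\operatorname{diag}(\beta_j\mathrm I,\gamma_j\mathrm I)$. Suppose that complex vectors and matrices satisfy*

$$z_{j+1}=z_j-\Lambda_j(A+H_{j+1}-H_j)z_j+\Lambda_jf_j$$

*and*

$$\eta_j:=\gamma_j(1+\|H_{j+1}-H_j\|)(1+\|H_j\|+\|H_{j+1}\|)\le1.$$

*Then $\|\Lambda_jH_j\|+\|\Lambda_{j+1}H_{j+1}\|\le C\eta_j$, and $\bar z_j=(\mathrm I+\Lambda_jH_j)z_j$ satisfies*

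$$\bar z_{j+1}=(\mathrm I-\Lambda_jA)\bar z_j+\Lambda_ju_j,\qquad\|u_j\|\le C(\eta_j\|z_j\|+\|f_j\|).$$

*The constant depends only on $A$ and the step sizes.*

*Proof.* Substitution gives the recursion with

$$u_j=f_j+A\Lambda_jH_jz_j+H_{j+1}(z_{j+1}-z_j)+\Lambda_j^{-1}(\Lambda_{j+1}-\Lambda_j)H_{j+1}z_{j+1}.$$

The bounds follow from $\|\Lambda_j\|+\|\Lambda_j^{-1}(\Lambda_{j+1}-\Lambda_j)\|\le C\gamma_j$ and

$$\|z_{j+1}-z_j\|\le C\gamma_j\{(1+\|H_{j+1}-H_j\|)\|z_j\|+\|f_j\|\}.\qquad∎$$

**Corollary 13.** *Assume A1 and A2. There are $\eta,C>0$, depending only on $A_{22}$, $a$ and the step sizes, such that $\eta_j\le\eta$ for all $i\le j<l$ implies*

$$\Big\|\prod_{j=i}^{l-1}\big(\mathrm I-\gamma_j(A_{22}+H_{j+1}-H_j)\big)\Big\|\le C\exp\Big(-\frac a2\sum_{j=i}^{l-1}\gamma_j\Big).$$

*Proof.* Use Lemma 12 with $\Lambda_j=\gamma_j\mathrm I$ and $f_j=0$, in the norm of Lemma 11(iii) with $a_1=3a/4$. Note that $\gamma_j\le\eta$. For small $\eta$, the norms of $z_j$ and $\bar z_j$ are within a factor $2$ of each other, and $\|\bar z_{j+1}\|\le(1-a\gamma_j/2)\|\bar z_j\|$. ∎

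The next lemma combines the linear dependence argument of Bárány and Grinberg (1981) with the mean-preserving moves of the cube method (Deville and Tillé, 2004).

**Lemma 14.** *Let $p_t(i)\in\mathbb R^D$ for $1\le t\le T$ and $1\le i\le M$. There are random indices $\iota_1,\dots,\iota_T$, each uniform on $\{1,\dots,M\}$, such that for every $t$ and every linear map $\Psi$,*

$$\Big\|\Psi\sum_{s\le t}\big(p_s(\iota_s)-\operatorname{av}_ip_s(i)\big)\Big\|\le2D\max_{s,i}\|\Psi p_s(i)\|.$$

*They can be sampled by solving at most $TM$ linear systems of size $O(D)$.*

*Proof.* Maintain probability vectors $\pi_1,\dots,\pi_T$ on $\{1,\dots,M\}$, initially uniform. In round $t=1,\dots,T$, repeat the following move while more than $D$ of $\pi_1,\dots,\pi_t$ are not point masses.

Choose $D+1$ such vectors $\pi_s$, and two distinct points $i_s,i'_s$ in the support of each. Find numbers $c_s$, not all zero, with

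$$\sum_sc_s\big(p_s(i_s)-p_s(i'_s)\big)=0.$$

Add $uc_s$ to $\pi_s(i_s)$ and subtract it from $\pi_s(i'_s)$. The values of $u$ that keep all masses nonnegative form a compact interval with $0$ in its interior. Take $u$ to be one of its two endpoints, at random with mean zero.

Each move removes a point from some support, and supports never grow. So there are at most $TM$ moves. After the last round, draw $\iota_s$ from $\pi_s$. Each $\pi_s$ evolves as a martingale, so $\iota_s$ is uniform.

The vector $\pi_t$ is untouched before round $t$, and the moves of round $t$ preserve $\sum_{s\le t}\sum_i\pi_s(i)p_s(i)$. By induction, at the end of round $t$ this sum equals $\sum_{s\le t}\operatorname{av}_ip_s(i)$. With $\pi_s$ evaluated at that moment, the sum in the lemma is therefore

$$\sum_{s\le t}\Big(p_s(\iota_s)-\sum_i\pi_s(i)p_s(i)\Big).$$

Point masses never change, so at most $D$ terms are nonzero. ∎

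**Lemma 15.** *Let $\lambda_1<\dots<\lambda_J$ lie in $[a,2a]$, with gaps at least $a/(2J)$. There are real numbers $\alpha_1,\dots,\alpha_J$ with*

$$\sum_l\frac{\alpha_l}{\lambda_i+\lambda_l}=\frac1{\lambda_i}\ \text{ for all }i,\qquad\sum_i\frac{\alpha_i}{\lambda_i}=2\sum_i\frac1{\lambda_i},\qquad\sum_i|\alpha_i|\le(16\mathrm e)^J.$$

*Proof.* Let $B(z)=\prod_i(\lambda_i-z)/(\lambda_i+z)$. The rational function $(1-B(z))/z$ vanishes at infinity, is regular at $0$, and has simple poles at the points $-\lambda_i$. Hence

$$\frac{1-B(z)}z=\sum_i\frac{\alpha_i}{z+\lambda_i},\qquad\alpha_i=2\prod_{l\ne i}\frac{\lambda_l+\lambda_i}{\lambda_l-\lambda_i}.$$

Setting $z=\lambda_i$ gives the first identity, and letting $z\to0$ gives the second. Finally, $\lambda_l+\lambda_i\le4a$ and $|\lambda_l-\lambda_i|\ge|l-i|\,a/(2J)$, so

$$\sum_i|\alpha_i|\le\sum_{i=1}^J\frac{2(8J)^{J-1}}{(i-1)!\,(J-i)!}=\frac{2(16J)^{J-1}}{(J-1)!}\le(16\mathrm e)^J.\qquad∎$$
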